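# Exponential deviation bounds for distinct counting without a random oracle: what they cost in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a random oracle, `HyperLogLog` handles each key in constant time, and its large errors are exponentially unlikely in the number $m$ of registers (Gerin, 2026). We ask whether these two properties can coexist when all retained randomness has to be stored.

For sketches whose memory is left unchanged by a repeated key, such as `HyperLogLog`, we determine up to a constant factor the number of memory probes per key needed to estimate large cardinalities with a given confidence. This holds for keys in $\{1,\dots,n\}$ and memory at most $\sqrt n$. In particular, constant time and $n^{o(1)}$ bits force a failure probability of at least $n^{-O(1)}$, whatever the hash function.

We then get around this obstruction by tossing fresh coins on repeated keys. For streams of polynomial length fixed in advance, and $m$ at least polylogarithmic in $n$, we give two word-RAM algorithms with constant expected amortized time whose relative error exceeds $\varepsilon$ with probability at most $Ce^{-cm\varepsilon^2}$. The first uses $O(m)$ bits, which is optimal, and covers every $\varepsilon\le(\log n)^{-10}$. The second uses $O(m\log\log n)$ bits, like `HyperLogLog`, and covers every $\varepsilon\le1$ when the stream has at least $m\,\mathrm{polylog}(n)$ distinct keys.

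## 1. Introduction: context and main results

### 1.1 A brief overview of the problem

In cardinality estimation, a stream of keys is read once, and one wants to approximate the number $N$ of distinct keys with little memory. The standard solution is `HyperLogLog` [8]. A hash function gives each key a register $c\in[m]=\{1,\dots,m\}$ and a geometric *height*, and $R[c]$ keeps the largest height sent to $c$. The output is proportional to $m^2Z$, where $Z=(\sum_c2^{-R[c]})^{-1}$. Gerin recently bounded its tails.

**Theorem 1 (Gerin [11]).** *Assume that the hash values are independent and uniform. With $\mathcal J(x)=1/x-1+\ln x$, for $\mu\le1$ and $\lambda\ge2$,*
$$\mathbb P(m^2Z\le\mu N)\le e^{-m\mathcal J(\mu)},\qquad \mathbb P(m^2Z\ge\lambda N)\le e^{-m\mathcal J(\lambda/2)+O(m^2/N)}.$$

The generic way to reach failure probability $2^{-L}$ is to take the median of about $L$ independent runs, which multiplies the running time by $L$. Theorem 1 reaches an exponentially small probability while touching one register per key. However, its hash function is a random oracle, which costs neither memory nor time. We study the following model instead.

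**Hypothesis (stored randomness).** *Keys lie in $[n]$, where $n=2^w$ is large. The stream is fixed in advance and has length $T\le n$. The algorithm has $S$ bits of memory, in cells of $w$ bits. It may draw fresh random words, but everything it keeps between two keys, including hash functions, lies in this memory.*

Streams of polynomial length are covered by enlarging $n$. For an integer $t\ge1$, an algorithm has **cost** $t$ if, on every stream, its expected number of steps is at most $t(T+S)$. The term $S$ pays for initialization and the final answer.

We count steps in two ways. In the *cell-probe model*, only memory accesses count. On the *word RAM*, every arithmetic, Boolean and memory instruction counts, and so does the working space.

A sketch is **duplicate-insensitive** if inserting a key that was already inserted leaves its memory unchanged, almost surely. This holds for the usual unbuffered implementations of `HyperLogLog`, `MinCount` and Flajolet–Martin bitmaps, with any hash function and any estimator.

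### 1.2 Main results and comments

Below $\hat N$ is the output, $\log$ is in base 2, and $c,C$ are positive absolute constants. Our first result gives the price of confidence for duplicate-insensitive sketches.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, $L\ge4$ and $C(L/\varepsilon^2+w)\le S\le N_0\le\sqrt n$. In the cell-probe model, consider duplicate-insensitive sketches of $S$ bits such that $\mathbb P(|\hat N-N|>\varepsilon N)\le2^{-L}$ on every stream with $N\ge N_0$. If such a sketch has cost $t$, then*
$$L\le 27\,tw+2S\,(256N_0/n)^{1/(12t)}.\tag{1}$$
*The least possible cost is*
$$\Theta\left(1+\min\left\{\frac{L}{\log n},\ \frac{\log n}{\log(S/L)}\right\}\right).$$

Our second result shows that other algorithms need not pay this price.

**Theorem 3.** *Let $m\le n$ be a power of two. In each case below there is a word-RAM algorithm of cost $O(1)$, which does not depend on $\varepsilon$, such that*
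$$\mathbb P\big(|\hat N-N|>\varepsilon N\big)\le C\exp(-cm\varepsilon^2).\tag{2}$$

- ***(i)*** *If $m\ge(\log n)^{20}$, the algorithm uses $O(m)$ bits, and (2) holds for every $N$ and every $\varepsilon\le(\log n)^{-10}$.*
- ***(ii)*** *If $m\ge(\log n)^{C}$, the algorithm uses $O(m\log\log n)$ bits, and (2) holds for every $N\ge m(\log n)^C$ and every $\varepsilon\le1$.*

**Remark.**

1. By (1), a duplicate-insensitive sketch with constant cost and $S=n^{o(1)}$ fails with probability at least $n^{-O(1)}$. For $\log^2n\le m\le n^{1/3}$, recovering Theorem 1 in $O(m\log\log n)$ bits needs $\Omega(\log n/\log\log\log n)$ probes per key. No choice of hash function avoids this.
2. Theorem 3(ii) recovers, up to constants, the memory, the speed and the exponential confidence of idealized `HyperLogLog`.
3. For $\varepsilon\le(\log n)^{-10}$, Theorem 3(i) reaches *any* failure probability $2^{-L}$ with $O(L/\varepsilon^2)$ bits, matching the space lower bound of [13]. For instance, take $\varepsilon=(\log n)^{-10}$ and $\log^2n\le L\le n^{1/3}$. With the same memory, duplicate-insensitive sketches need $\Omega(\log n/\log\log n)$ probes.
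4. Some restriction on the sketch is necessary in Theorem 2. When computation is free, one can buffer $S/w$ keys and then read the whole memory. This is why Theorem 3 counts every instruction.

### 1.3 Some related results

The table gives orders of magnitude for failure probability $2^{-L}$, with $L\ge\log n$ and no oracle.

| Algorithm | Bits | Time per key |
|---|---|---|
| Kane–Nelson–Woodruff [15], repeated | $(\varepsilon^{-2}+\log n)L$ | $L$ |
| Błasiok [4] | $\varepsilon^{-2}L$ | $\mathrm{poly}(L)$ |
| Ben-Eliezer et al. [2] | $\varepsilon^{-2}L\log n$ | $\mathrm{polylog}(L)$ |
| Chakraborty–Vinodchandran–Meel [5] | $\varepsilon^{-2}L\log n$ | $1$, expected amortized |
| Theorem 3(i), in its range | $\varepsilon^{-2}L$ | $1$, expected amortized |
| Theorem 3(ii), in its range | $\varepsilon^{-2}L\log\log n$ | $1$, expected amortized |

Karayel [16] gave a mergeable algorithm with the space of [4]. Aamand et al. [1] avoid repetitions by using tabulation hashing, with an added failure probability $n^{-O(1)}$. Inequality (1) explains why such a term appears. Kuszmaul [17] met a similar obstacle for dictionaries, and also overcame it by moving away from hash functions.

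Larsen, Nelson and Nguyen [18] proved update-time lower bounds for non-adaptive algorithms on streams with deletions. We know of no earlier one for insertion-only cardinality sketches. Theorem 2 adapts Siegel's lower bound and construction for $k$-wise independent hashing [21], but assumes nothing about how the sketch uses its randomness.

We borrow several other ideas:

- resampling a key at each occurrence, from [5];
- storing registers relative to an offset, from [15, 16];
- one seed per bucket, from [7];
- seeds generated by an expander walk, from [4];
- evaluating hash polynomials in batches, from [14, 2].

## 2. Preliminaries and heuristic

A height $\rho$ is the position of the first 1 in a string of between $w$ and $2w-1$ fair bits followed by a 1. Thus $\rho\le2w$, $\mathbb P(\rho>\ell)=2^{-\ell}$ for $0\le\ell\le w$, and $\mathbb E(\rho-\ell)_+\le2^{1-\ell}$. We write $N_i$ for the number of distinct keys among the first $i$ occurrences. We use three standard tools.

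*Limited independence.* Let $X$ be a sum of $k$-wise independent variables in $[0,1]$, with $\mathbb EX\le\mu$. For $0<\theta\le1$, by [20],
$$\mathbb P(|X-\mathbb EX|\ge\theta\mu)\le C\exp\big(-c\min\{k,\theta^2\mu\}\big).\tag{3}$$
For indicators and an integer $r\le k$, a union bound over $r$-subsets gives
$$\mathbb P(X\ge r)\le(e\mu/r)^r,\tag{4}$$
which is at most $2^{-r}$ if $r\ge6\mu$.

*Hash functions.* For fixed $d$, there are $d$-wise independent functions with $O(w)$-bit seeds and constant evaluation time [6]. For large $k\le n$ we use a random polynomial of degree less than $k$ over a field of size $2^{\Theta(w)}$. Evaluating it at $k$ points takes $O(k\log^3k)$ field operations [10, Chap. 10], hence $O(kw^4)$ time and bits.

*Compact storage* [3]. An array of $m$ non-negative integers with sum $O(m)$ fits in $O(m)$ bits, with constant-time reads and writes. For $2m\le V\le m^2$, a set of $O(m)$ elements of $[V]$ fits in $O(m\log(V/m))$ bits, with constant lookup time and constant expected amortized insertion time.

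For registers $R[1],\dots,R[m]$, initially zero, put
$$\Phi_\ell=\sum_c(R[c]-\ell)_+,\qquad X_\ell=\#\{c:R[c]\le\ell\},\qquad \hat N_\ell=2^\ell m\ln(m/X_\ell).$$
The *offset* is the least $\ell\ge0$ with $\Phi_\ell\le m/2$. We store only the offset $\ell$ and the numbers $(R[c]-\ell)_+$. These *compact registers* take $O(m)$ bits and determine $\hat N_{\ell'}$ for every $\ell'\ge\ell$.

The next proposition says that the registers need little independence, as long as the keys are spread over many independent seeds.

**Proposition 4.** *Split a set $A$ into groups of at most $H$ keys. Each key hits at most one of $m$ registers, each with probability $p/m$. Outcomes are pairwise independent within a group, and the groups are independent. Let $\max\{p|A|,H^2\}\le\mu\le2m$, and assume that $p=1$ or $\mu\ge m/1024$. For $L\ge1$, with probability at least $1-2e^{-L}$, the number $X$ of registers that are not hit satisfies*
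$$X=me^{-p|A|/m}+O\big(\mu\sqrt{L/m}+HL\big).$$

*Proof.* By the Bonferroni inequalities, a group of $a$ keys misses a given register with probability $e^{-ap/m}+O(a^2p^2/m^2)$. Multiplying over groups gives $\mathbb EX=me^{-p|A|/m}+O(H)$.

Reveal the groups one at a time and consider the Doob martingale of $X$. Suppose that the next group has $a$ keys. Let $\omega_c$ be the probability, given the earlier groups, that no other group hits $c$. The increment is $\mathbb EY-Y$, where
$$Y=\sum_c\omega_c\mathbf 1\{\text{the group hits }c\}\in[0,H].$$
Put $\omega(x)=\omega_c$ if $x$ hits $c$, and $\omega(x)=0$ if $x$ hits nothing. Write $Y=\sum_x\omega(x)-Y'$. Then $0\le Y'\le H$, and $Y'$ is at most the number of pairs hitting a common register. Hence
$$\mathbb EY'^2\le Ha^2p^2/m\le ap\mu/m.$$

If $\mu\ge m/1024$, then $\mathrm{Var}\,\omega(x)\le p=O(p\mu/m)$. If $p=1$, then
$$\mathrm{Var}\,\omega(x)\le\mathbb E[1-\omega(x)]=\frac1m\sum_c(1-\omega_c)\le\frac{|A|}m\le\frac\mu m.$$
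So the conditional variance of the increment is $O(ap\mu/m)$, and these variances sum to $O(\mu^2/m)$. Freedman's inequality [9] concludes. ∎

Here is the intuition for what follows. A small sketch must ignore most keys. If it decides to ignore a key after a few probes, then a few cells vouch for a huge set of keys. A stream can guess the contents of those cells and present exactly that set.

Fresh coins cannot be guessed once and for all. A small sample drawn with fresh coins is too imprecise to estimate $N$. It is precise enough to notice that too many keys rely on one seed, and those keys can then be diverted to a slow and reliable hash function. A bad fast hash function then costs time instead of accuracy. Since it is rarely bad, the expected time stays constant.

## 3. Proof of Theorem 2: duplicate-insensitive sketches

### 3.1 Lower bound

Let $x_1,\dots,x_{N_0}$ be uniformly random distinct keys, and present this sequence twice. Let $\sigma$ be the memory after the first pass. It is unchanged by each insertion of the second pass.

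Put $u=12t$. Call a key *idle* for $\sigma$ if some run of its insertion, of positive probability, probes at most $u$ cells and leaves $\sigma$ unchanged. Call $\sigma$ *low* if the estimator applied to $\sigma$ returns at most $3N_0/2$ with probability at least $1/2$.

The second pass makes at most $3tN_0$ probes on average. With probability at least $1/2$ it makes at most $6tN_0$, and then at least half of the $x_i$ are idle.

For a fixed state with fewer than $n/64$ idle keys, the probability that half of the $x_i$ are idle is at most $2^{N_0}64^{-N_0/2}=4^{-N_0}$. Summing over the $2^S$ states gives at most $1/8$. Also, $\sigma$ fails to be low with probability at most $2\cdot2^{-L}\le1/8$. We can therefore fix the $x_i$ so that, with probability at least $1/4$, the state $\sigma$ is low and has at least $n/64$ idle keys.

Let $s=\lfloor S/w\rfloor$ be the number of cells, and put
$$r=\min\big\{s,\ u+\lceil s(256N_0/n)^{1/u}\rceil\big\}.$$
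If $r<s$, a random set of $r$ cells contains $u$ given cells with probability at least $((r-u)/s)^u\ge256N_0/n$. Hence, for each state as above, some $r$ cells contain the idle runs of $4N_0$ keys. This is also true if $r=s$.

Whether a key has an idle run inside $r$ cells depends only on their addresses and contents, for which there are at most $s^r2^{rw}\le4^{rw}$ possibilities. So there is a fixed set $A'$ of $4N_0$ keys such that, with probability at least $4^{-rw}/4$, the state $\sigma$ is low and all keys of $A'$ are idle.

An idle key leaves $\sigma$ unchanged almost surely. Indeed, it does so with positive probability. A second insertion is then a duplicate, and it starts from the same memory.

Now present $x_1,\dots,x_{N_0}$ followed by $A'$. This stream has $N\ge4N_0$, yet $\hat N\le3N_0/2$ with probability at least $4^{-rw}/8$. Therefore $L\le2rw+3$, which gives (1).

One of the two terms in (1) is at least $L/2$. Hence $t\ge L/(54w)$ or $t\ge(w/2-8)/(12\log(4S/L))$. ∎

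### 3.2 Upper bound

Let $m$ be the least power of two above $C_1(L/\varepsilon^2+w)$, where $C_1$ is large and $C$ is much larger. Put $k=\lceil(L+3)/w\rceil$. We use compact registers and return $\hat N_\ell$ at the current offset $\ell$. This sketch is duplicate-insensitive. The offset changes at most $2w$ times, and each change takes $O(m/w)$ probes. It remains to choose the hash function.

*Step 1: a few hash values do not matter.* Fix a set $A$ of $N\ge m$ keys. Call a hash function *safe* if the output is accurate for every function that differs from it on at most $k$ keys. We claim that a fully random function is safe with probability at least $1-2^{-L-3}$.

Define $\lambda$ by $m\le2^{-\lambda}N<2m$. Apply Proposition 4 with $H=1$, $\mu=2m$ and $L+6$ in place of $L$. Except with probability $2^{-L-4}$,
$$X_\ell=m\exp(-2^{-\ell}N/m)+O(\sqrt{Lm})\qquad(\lambda\le\ell\le\lambda+6).$$
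Since $\mathbb E(3/2)^{(\rho-\ell)_+}\le1+2^{1-\ell}$, we also have
$$\mathbb P(\Phi_{\lambda+6}>m/4)\le e^{m/16}(2/3)^{m/4}\le2^{-L-4}.$$

Changing $k$ hash values moves each $X_\ell$ by $O(k)=O(\sqrt{Lm})$, and $\Phi_{\lambda+6}$ by at most $2kw\le m/4$. The offset thus remains at most $\lambda+6$. It exceeds $\lambda$ because $X_\lambda<m/2$. The relative error is then $O(\sqrt{L/m})\le\varepsilon$, which proves the claim.

*Step 2: $k$-wise independence with few probes,* following [21]. Let $\mathbb F$ be the field of size $n^4$. A random polynomial gives a $k$-wise independent $g:[n]\to\mathbb F$ with $O(1+L/w)$ probes.

If $L\ge w$ there is a second option. Store $v=\lfloor S/(8w)\rfloor$ random field elements, and note that $v/(3k)\ge\sqrt{S/L}$. Let $g(x)$ be a linear combination of $d=\lceil10w/\log(S/L)\rceil$ of them. Positions and coefficients are drawn uniformly, once and for all, as part of the program.

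The probability that some $j\le k$ keys touch at most $3j$ positions is at most
$$\sum_{j\ge1}\big(nv^3(3k/v)^d\big)^j=o(1).$$
If $j$ keys touch more than $3j$ positions, a given combination of their linear forms with non-zero multipliers vanishes with probability at most $|\mathbb F|^{-3j}$. There are at most $(n|\mathbb F|)^j$ combinations. So for some choice any $k$ forms are linearly independent, and $g$ is $k$-wise independent.

*Step 3: fixing the oracle,* in the spirit of Newman [19]. Let $\mathcal O$ assign an independent register and height to each pair in $[n]\times\mathbb F$. We hash $x$ to $\mathcal O(x,g(x))$. Let $\pi_A$ be the failure probability on $A$, taken over $g$ with $\mathcal O$ fixed.

Draw $n^2$ independent copies of $g$ one after another, revealing the values of $\mathcal O$ that they use. A new copy repeats an earlier value $g(x)$ at $k$ or more keys $x$ with probability at most $n^k(n^2/n^4)^k\le2^{-L-3}$. At all other keys its hash values are fresh. By Step 1, it fails with conditional probability at most $2^{-L-2}$. Hence
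$$\mathbb E\,\pi_A^{n^2}\le2^{-(L+2)n^2},\qquad\text{so}\qquad\mathbb P(\pi_A>2^{-L})\le4^{-n^2}.$$
There are at most $2^n$ sets $A$, so one $\mathcal O$ works for all of them. It is then a deterministic part of the program, and evaluating it costs no probe. ∎

## 4. Proof of Theorem 3(i): small deviations

Let $K$ be the power of two in $[m/w,2m/w)$, and put $k=\lceil m/w^4\rceil$ and $v=\lceil4\log w\rceil$. The algorithm has two ingredients.

**Bucketed sketches.** Such a sketch has $m$ compact registers and a map from keys to $K$ buckets. Each bucket has its own pairwise independent function, which gives a key $x$ a register and a string $z(x)$ of $v$ bits. There is also one $k$-wise independent function $\varphi$ with $w$-bit values.

The height of $x$ is read from the string $z(x)\varphi(x)1$. Thus $\varphi(x)$ is needed only when $z(x)=0$. Such keys wait in a buffer and are handled $k$ at a time.

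We use three independent bucketed sketches. The sketches $\mathcal H_{12}$ and $\mathcal H_2$ share a fast, 6-wise independent bucket map $\beta$. The sketch $\mathcal H_{23}$ has a $k$-wise independent bucket map, also evaluated in batches.

**Samples.** Three hash tables $\mathcal S_0,\mathcal S_1,\mathcal S_2$ hold full keys and share a *level* $j$. To *resample* $x$ in one of them, delete $x$ if it is present, draw a fresh height, and store $x$ with this height if it exceeds $j$.

**Algorithm 1.** Start with $j=0$ and every bucket of $\beta$ in phase 1. For each occurrence of a key $x$:

1. Resample $x$ in $\mathcal S_0$ and in $\mathcal S_1$.
2. While $|\mathcal S_0|>K$, increment $j$ and drop the keys of height at most $j$ from all samples.
3. If $\mathcal S_1$ has at least $4w$ keys in bucket $\beta(x)$, raise this bucket to phase 2. If it has at least $w^3$, raise it to phase 3. Phases never decrease.
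4. Act according to the phase of $\beta(x)$.
   - Phase 1: insert $x$ in $\mathcal H_{12}$ and resample it in $\mathcal S_2$.
   - Phase 2: insert $x$ in $\mathcal H_{12}$, $\mathcal H_2$ and $\mathcal H_{23}$. If $x\in\mathcal S_2$, give it mark 2.
   - Phase 3: insert $x$ in $\mathcal H_{23}$. If $x\in\mathcal S_2$, give it mark 3.

At the end, return $|\mathcal S_0|$ if $j=0$. Otherwise empty the buffers, take the least $\ell\ge0$ with $2^{j-\ell}\cdot2K\le m/64$, and return
$$\hat N_\ell(\mathcal H_{12})+\hat N_\ell(\mathcal H_{23})-\hat N_\ell(\mathcal H_2)-2^j\,\#\{x\in\mathcal S_2\text{ with mark 3 but not mark 2}\}.$$The algorithm gives up if a sample reaches $12K$ keys after some occurrence, or if a final offset exceeds $\ell$. It therefore always uses $O(m)$ bits.

Let $A_a$ be the set of keys that occur at least once in phase $a$, and put $E=(A_1\cap A_3)\setminus A_2$. The output mirrors the identity
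$$N=|A_1\cup A_2|+|A_2\cup A_3|-|A_2|-|E|.\tag{5}$$
The purpose of phase 2 is to make $E$ small enough to be estimated by a sample.

Put $L=m\varepsilon^2$. We may assume $L\ge1$, so that
$$1\le L\le m/w^{20},\qquad\varepsilon m\ge w^{10}.$$
In this section *almost always* means with probability $1-O(e^{-L})$. It suffices to show that almost always $\hat N=N+O(\varepsilon N)$. Call a set *balanced* if, after deleting at most $\varepsilon N/w^6$ keys, it has at most $32w^4N/m$ keys in each bucket.

Let $j_i$ be the level after $i$ occurrences, and put $p=2^{-j_T}$. The number of keys whose latest height for $\mathcal S_0$ exceeds $j$ is binomial with mean $2^{-j}N_i$. Except with probability $n(w+1)e^{-K/6}$, for all $i$ and $j\le w$, this number exceeds $K$ when its mean is at least $2K$, and is at most $K$ when its mean is at most $K/2$. In that case
$$2^{-j_i}N_i<2K\ \text{ for all }i,\qquad pN>K/4\ \text{ if }j_T\ge1.\tag{6}$$

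Accuracy rests on two propositions.

**Proposition 5.** *Let $N>K$. Fix any map $\beta$ and any run of $\mathcal S_0$ satisfying (6). Almost always, $A_1\cup A_2$ is balanced and $p|E|=O(m/w^2)$.*

**Proposition 6.** *Let $\mu=2^{-\ell}N$ satisfy $m/w\le\mu\le m/64$, and $\mu\ge m/1024$ if $\ell\ge1$. Insert a fixed set $A$ of at most $N$ keys in a bucketed sketch. Assume either that the bucket map is fixed and $A$ is balanced, or that the bucket map is $k$-wise independent. Almost always, the offset is at most $\ell$ and $\hat N_\ell=|A|+O(\varepsilon N)$.*

*Proof that Propositions 5 and 6 imply (2).* If $N\le K$ the output is exact. Otherwise $j_T\ge1$, and we condition on $\beta$ and on a run satisfying (6). By (4), a sample overflows with probability at most $2n2^{-12K}$. By (6), the chosen $\ell$ meets the conditions of Proposition 6.

The sets $A_1,A_2,A_3$ depend only on $\beta,\mathcal S_0,\mathcal S_1$. They are independent of the other hash functions and of the heights used in $\mathcal S_2$. The two propositions therefore give error $O(\varepsilon N)$ for the first three terms of (5).

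The number of marked keys counted in the output is binomial with parameters $(|E|,p)$. By Bernstein's inequality, it almost always differs from $p|E|$ by $O(\sqrt{Lm}/w+L)=O(\varepsilon m/w)$. Since $1/p\le4wN/m$, the last term also has error $O(\varepsilon N)$. ∎

### 4.1 Proof of Proposition 5

The levels are now deterministic, so the buckets evolve independently. For $\theta\in\{4w,w^3\}$, let $D_b$ be the number of distinct keys of bucket $b$ that occur before its count in $\mathcal S_1$ first reaches $\theta$.

When the $d$-th distinct key of $b$ arrives, this count is binomial with mean at least $pd$. Hence $\mathbb P(D_b\ge y)\le e^{-py/8}$ for $y\ge2\theta/p$, and
$$\mathbb E\exp\Big(\frac p{16}\big(D_b-8\theta/p\big)_+\Big)\le1+\int_0^\infty e^{z}e^{-\theta-2z}\,dz\le1+\frac1n.$$
Multiplying over the buckets, with probability at least $1-e^{-L}$,
$$\sum_b\big(D_b-8\theta/p\big)_+\le16(L+1)/p\le128w\varepsilon^2N\le\varepsilon N/w^6.\tag{7}$$
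For $\theta=w^3$ we have $8\theta/p\le32w^4N/m$, so $A_1\cup A_2$ is balanced.

Call a bucket *heavy* if its expected count reaches $w^3/6$ at some time. By (6), each level produces at most $12K/w^3$ heavy buckets, so there are $O(K/w^2)$ in all. Any other bucket reaches phase 3 with probability at most $n2^{-w^3}$. By independence, almost always at most $L$ of them do.

The set $E$ lies in $A_1$ and in buckets that reach phase 3. Thus (7) with $\theta=4w$ gives
$$p|E|\le32w\cdot O(K/w^2+L)+16(L+1)=O(m/w^2).\qquad∎$$

### 4.2 Proof of Proposition 6

Let $A'$ consist of the keys of $A$ for which $\varphi(x)$ begins with $(\ell-v)_+$ zeros. A key has height above $\ell$ exactly when it lies in $A'$ and $z(x)$ begins with $\min\{v,\ell\}$ zeros. Put $p'=2^{-\min\{v,\ell\}}$. By (3), almost always
$$\big|\,p'|A'|-2^{-\ell}|A|\,\big|\le\varepsilon\mu.\tag{8}$$

*Few keys of $A'$ share a seed.* Put $r=\lceil\varepsilon m/w\rceil$ and $H=64w^8$. Then $\max\{H,2L\}\le r\le k$. Each key lies in $A'$ with probability at most $2^{v-\ell}\le w^4m/(32N)$.

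In the balanced case, the deleted keys contribute at most $\varepsilon m/(32w^2)$ to $A'$ on average. By (4) they almost always contribute fewer than $r$, and we discard them. In both cases, each bucket now receives at most $w^8$ keys of $A'$ on average.

Suppose that more than $r$ further keys must be discarded to bring all loads down to $H$. Then some $\lceil r/H\rceil\le2r/H$ buckets hold at least $r$ keys. By (4), this has probability at most $n^{2r/H}(e/32)^r\le2^{-r}$.

So, almost always, discarding at most $2r=O(\varepsilon\mu)$ keys from $A'$ leaves a set $A''$ with loads at most $H$.

*The estimate.* Condition on $\varphi$ and on the bucket map. Apply Proposition 4 to $A''$, with parameters $p'$ and $2\mu$. Here $H^2\le\mu$ and $HL=O(\varepsilon\mu)$. Together with (8), this gives
$$X_\ell=m\exp(-2^{-\ell}|A|/m)+O(\varepsilon\mu).$$
Taking logarithms yields $\hat N_\ell=|A|+O(\varepsilon N)$.

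*The offset.* We have $\Phi_\ell\le\sum_{x\in A'}(\rho(x)-\ell)_+$. The discarded keys contribute at most $4rw\le m/4$.

The variables $\mathbb E[(\rho(x)-\ell)_+\mid\varphi(x)]$, for $x\in A$, are $k$-wise independent and lie in $[0,2w]$. Their sum has mean at most $2\mu\le m/32$, so by (3) it is almost always at most $m/16$.

Given $\varphi$ and the bucket map, the contribution of $A''$ is then a sum of independent bucket terms in $[0,2wH]$, with mean at most $m/16$. It exceeds $m/4$ with probability at most $e^{-cm/w^9}$. Hence almost always $\Phi_\ell\le m/2$. ∎

### 4.3 Running time

Each operation on a sample takes constant expected time, and the counts of step 3 are kept in an array. The $O(w)$ changes of level cost $O(K)$ each.

For each sketch, Markov's inequality gives $\mathbb P(\Phi_\ell>m/2)\le4N2^{-\ell}/m$. The final offset therefore has mean $O(N/m)$, and each increase costs $O(m)$.

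A $k$-wise independent function costs $O(w^4)$ per key, plus $O(m)$ for the last batch. The function $\varphi$ is needed with probability $2^{-v}\le w^{-4}$. It remains to show that the bucket of a given key $x$ leaves phase 1 with probability $O(w^{-4})$.

Condition on a run satisfying (6). At the last time with level $j$, let $Y$ count the other keys seen in the bucket of $x$. By 6-wise independence, $\mathbb E\binom Y5\le(2^{j+1})^5/5!$. Hence $\mathbb P(Y+1\ge2^jw/2)=O(w^{-5})$.

Summing over the levels, with probability $1-O(w^{-4})$ the expected count of this bucket stays below $w/2$. The count then reaches $4w$ with probability at most $n2^{-4w}$. The total expected time is $O(T+m)$. ∎

## 5. Proof of Theorem 3(ii): large deviations

For constant $\varepsilon$ we need a sample of order $m$ keys, so we cannot store them in full. We keep $O(\log w)$ bits for each.

Put $M=\lceil m/w\rceil$. Let $\tau$ be the least power of two above $w^{C_0}$, where $C_0\ge20$ is fixed in Section 5.2. Put $q=\tau^{-2}$ and $V=m\tau^{10}$. Taking $C$ large, we may assume $m\ge\tau^{10}$ and $qN\ge m$.

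Let $\beta:[n]\to[V]$ be pairwise independent. Each occurrence tosses a fresh coin, which is heads with probability $q$. Let $A_i^*$ be the set of keys whose latest occurrence up to time $i$ is heads.

We run $w$ copies of the following algorithm, sharing $\beta$ and the coins. The *seed* of a copy describes three independent $M$-wise independent functions: a height $\rho(x)$, a short tag $a(x)\in[\tau^{10}]$ and a long tag $b(x)\in[V]$. The *class* of $x$ is $(\beta(x),\rho(x))$.

**Algorithm 2 (one copy).** The state consists of a level $j$, a list of *closed* classes, *short records* $(\beta(x),\rho(x),a(x))$ and *long records* $(\rho(x),b(x))$. Start with $j=0$ and empty lists. For each occurrence of a key $x$ with $\rho(x)>j$:

1. If its class is closed, delete the long record $(\rho(x),b(x))$ if present.
2. If its class has a short record, delete it if its tag is $a(x)$, and otherwise close the class.
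3. If the coin is heads, create a record for $x$: long if the class is closed, short otherwise.
4. While there are more than $M$ records, increment $j$ and forget the records and closed classes of height at most $j$.
5. If more than $M$ classes are listed as closed, drop the list and regard every class as closed from now on. The copy is then *saturated*.

At the end, return $2^j/q$ times the number of records.

A class never has two short records. We say that a record is *owned* by the key that created it. An occurrence of $x$ is *relevant* in each of these cases:

- its coin is heads;
- $x$ owns a record;
- the preceding occurrence in its class created a short record that is still present.

To save time we shall skip most occurrences, but never a relevant one. Let $w^{-11}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant.

**Proposition 7.** *Fix $\beta$ and the coins. All but a fraction $e^{-c\varepsilon^2M}$ of the seeds have the following property, whichever irrelevant occurrences are skipped. Let $i\le T$ and $j\le w$ satisfy $2^{-j}qN_i\le8M$ and $2^{-j}|A_i^*|\le16M$. If the level is at most $j$ after step 3 at time $i$, then the number of records of height above $j$ is*
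$$2^{-j}|A_i^*|+O(\varepsilon M).$$

Call these seeds *good*. A seed has $O(Mw)=O(m)$ bits, so we cannot store $w$ independent ones. We use the Margulis expander on $(\mathbb Z/2^d\mathbb Z)^2$, with $d=O(m)$. Its eight moves are affine maps with bounded integer coefficients, and its non-trivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [12, Section 8].

The seeds are read from a stationary walk, every $\Theta(M)$ steps. They form a walk whose non-trivial eigenvalues have modulus at most $e^{-M}$. We store the first seed and the affine map leading from each seed to the next. These maps have $O(M)$-bit coefficients, so the total is $O(m)$ bits. Let $\hat N^{(2)}$ be the median of the $w$ outputs.

*Proof that Proposition 7 implies (2).* Except with probability $2ne^{-\varepsilon^2m/3}$,
$$\big||A_i^*|-qN_i\big|\le\varepsilon\max\{qN_i,m\}\quad\text{for all }i.\tag{9}$$
Assume (9) and consider a good seed. When $qN_i\ge m$, define $\lambda_i$ by $4M<2^{-\lambda_i}qN_i\le8M$. Since at most $M$ records are kept, Proposition 7 shows that
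$$\text{the level at time }i\text{ exceeds }\lambda_i.\tag{10}$$
There are never more than $M/2+O(\varepsilon M)$ records of height above $\lambda_T+4$. So the final level lies in $(\lambda_T,\lambda_T+4]$, and the copy returns $N+O(\varepsilon N)$.

A stationary walk with eigenvalue bound $\gamma$ visits a set of density $\pi$ at $r$ prescribed times with probability at most $(\pi+\gamma)^r$ [16, Theorem 4.2]. Half of the seeds are therefore bad with probability at most
$$2^w\big(e^{-c\varepsilon^2M}+e^{-M}\big)^{w/2}\le e^{-c'\varepsilon^2m}.$$
After rescaling $\varepsilon$, the estimator $\hat N^{(2)}$ satisfies (2) for $w^{-10}\le\varepsilon\le1$.

Finally, run Algorithm 1 as well, with output $\hat N^{(1)}$. Return the point of $[(1-2w^{-10})\hat N^{(2)},(1+2w^{-10})\hat N^{(2)}]$ closest to $\hat N^{(1)}$.

This interval contains $N$ except with probability $Ce^{-cm/w^{20}}$, and then the projection can only improve $\hat N^{(1)}$. This proves (2) for $\varepsilon\le w^{-10}$. For larger $\varepsilon$, a relative error at most $\varepsilon$ in $\hat N^{(2)}$ gives a relative error at most $5\varepsilon$ in the output. Adjusting $c$ completes the proof. ∎

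### 5.1 Proof of Proposition 7

Fix $i$ and $j$. Let $U$ be the set of keys seen by time $i$ with height above $j$. By (3), except with probability $Ce^{-c\varepsilon^2M}$,
$$|U|\le16M\tau^2,\qquad|U\cap A_i^*|=2^{-j}|A_i^*|+O(\varepsilon M).$$
Condition on such heights.

A record is deleted, at the latest, by the next occurrence of its owner. So records of height above $j$ are owned by distinct keys of $U\cap A_i^*$. We must bound the number of keys $y\in U\cap A_i^*$ whose latest record was deleted by another key $x\in U$. There are three cases.

1. The record was long. Then $b(x)=b(y)$.
2. It was short and was deleted by the next occurrence in its class. Then $a(x)=a(y)$, and $x$ is determined by $y$, $\beta$ and $\rho$.
3. It was short and was deleted later. Then $a(x)=a(y)$ and the two keys share a class. The next occurrence in this class closed it, so this case arises at most once per class.

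At most $|U|/\tau^3\le\varepsilon M$ classes have more than $\tau^3$ keys, and we set aside case 3 for those classes. All remaining losses come from two fixed families of pairs. There are at most $|U|^2\le256M^2\tau^4$ pairs for the long tag. There are at most $|U|(1+\tau^3)\le32M\tau^5$ pairs for the short tag.

Let $r=\lceil\varepsilon M\rceil$, and consider a family of $P$ pairs with tags in a set of size $B$. If $2r$ keys belong to pairs with equal tags, then some $r$ of these pairs form a forest. Since $2r\le M$, the probability of this is at most
$$\binom PrB^{-r}\le\Big(\frac{eP}{rB}\Big)^r\le2^{-r}$$
for both families. Outside these events, only $O(\varepsilon M)$ records are lost.

None of the excluded events depends on which occurrences are skipped. Since $\varepsilon^2M\ge w^2$, a union bound over $(i,j)$ only changes $c$. ∎

### 5.2 Memory and running time

A copy consists of $O(M)$ elements of a universe of size $Mw^{O(1)}$. Encoding the gaps in sorted order takes $O(M\log w)$ bits. All copies thus fit in $O(m\log w)$ bits.

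Selected occurrences wait, with their coins, in a buffer of capacity $M$. A *flush* treats the copies one after another. For each, it computes the seed, evaluates the three polynomials on the buffer, decodes the state, runs Algorithm 2 and encodes the result. It then builds a compact set $F$ of the $\beta$-values of all short records and listed closed classes.

Seeds and affine maps are computed by fast integer multiplication on blocks of $O(M)$ bits. Polynomials and keys are cut into blocks of size $\lceil m/w^4\rceil$ for evaluation. A flush then uses $O(m\log w)$ bits and expected time $O(mw^{C_2})$, where $C_2$ does not depend on $C_0$. We fix $C_0$ so that this time is at most $\tau M$. The affine maps are generated at the first flush.

Cut the stream into epochs of $\tau M$ occurrences, and flush at the end of each. Let $D$ be the set of keys whose latest occurrence is heads and lies in the current epoch. An occurrence of $x$ is selected if
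$$\text{its coin is heads},\qquad\text{or }\beta(x)\in F,\qquad\text{or }\beta(x)\in\beta(D),$$
where $D$ is taken just before this occurrence. With hash tables for $D$ and the multiset $\beta(D)$, the test takes constant expected time.

An epoch is *slow* if some copy is saturated at its start, or if the buffer fills. From that moment until the end of the epoch we select everything, and flush every $M$ occurrences.

Every relevant occurrence is selected. Indeed, a record created in the current epoch has its owner in $D$. For an older record, the $\beta$-value of its owner is in $F$, unless the epoch is slow.

It remains to show that an epoch is slow with probability $O(1/\tau)$. Take $\varepsilon=\varepsilon_0$. Except with probability $e^{-cM}$, (9) holds and all seeds are good. Let $h_i$ be the least $h\ge0$ with $2^{-h}qN_i\le m$. By (10), every level at time $i$ is then at least $h_i$. Call a key *live* in a copy at time $i$ if it has occurred and its height exceeds $h_i$. A copy has at most $m/q$ live keys on average.

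A listed closed class contains two distinct live keys. The expected number of pairs of live keys with equal $\beta$-value is at most $(m/q)^2/V=m\tau^{-6}$. Apply Markov's inequality in each copy, at the last time with each value of $h_i$. It shows that saturation ever occurs with probability $O(w^3\tau^{-6})$.

The test above selects an occurrence of $x$ only in one of two situations:

- One of three coins is heads: its own, that of the previous occurrence of $x$, or that of the last occurrence of $x$ before the epoch.
- We have $\beta(x)=\beta(y)$ for some $y\ne x$ that occurs in this epoch or was live in some copy at its start.

The probability is at most $3q+(\tau M+wm/q)/V=O(\tau^{-2})$. So the test selects $O(M/\tau)$ occurrences per epoch on average, and the buffer fills with probability $O(1/\tau)$.

A slow epoch costs $O(\tau)$ per occurrence, and any other epoch costs $O(1)$. A final flush is made only if $T\ge\tau M$, since shorter streams are outside the range of the theorem. The total expected time is $O(T+m)$. ∎

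## 6. Final comments

### 6.1 Optimal memory for large deviations

For constant $\varepsilon$, Theorem 3(ii) is a factor $\log\log n$ above the space lower bound, and it requires $N\ge m\,\mathrm{polylog}(n)$. The factor is already present in the set $F$, which must reject all but a $1/\mathrm{polylog}(n)$ fraction of the keys. We do not know whether either loss is necessary on the word RAM.

### 6.2 What is given up

The time bounds of Theorem 3 hold in expectation. This is essential to the method, which turns a polynomially unlikely failure of a fast hash function into extra work. The states also depend on the order of the stream, and we do not know how to merge them. The constants and the powers of $\log n$ have not been optimized, and we make no claim of practicality.
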